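# The PATH-CUT Game: Equilibrium Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents bid for the edges of an undirected graph in simultaneous first price auctions with complete information. One has value $a$ for an $s$–$t$ path, and the other has value $b$ for an $s$–$t$ cut. We characterize all the mixed Nash equilibria when no single edge is a path or a cut. The highest bid on an edge is proportional to the electrical current through it, and the utilities are $(a-bR)^+$ and $(b-a/R)^+$, where $R$ is the effective resistance. The characterization extends to ideal clutters. For an arbitrary clutter and $a=b$, we show that all equilibria have the same marginal bid distributions and utilities.

## 1 Introduction

A market with complements often has no Walrasian prices. If its items are sold in simultaneous first price auctions, the resulting game then has no pure equilibrium, and the prediction of the outcome is left to its mixed equilibria [8]. How good this prediction is depends on how much those equilibria differ from one another.

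Hassidim, Kaplan, Mansour and Nisan [9] settled this for the AND-OR game. There are two items, one agent has value $1$ for the pair, and the other has value $v>1/2$ for either item. They showed that all equilibria have the same marginal bid distributions and utilities. AND gets $0$ and OR gets $v-1/2$.

In that game, however the items are divided, exactly one agent is satisfied. We ask whether this is the reason for the uniqueness, and what replaces the number $1/2$ in other games with this property. The basic example is a graph in which one agent, PATH, wants to connect two terminals, and the other, CUT, wants to separate them. Two edges in series give the AND-OR game.

We show that $1/2$ is an effective conductance. Let the values be $a$ and $b$, and let $R$ be the effective resistance between the terminals. In every equilibrium, PATH bids on at most one random path, CUT bids on at most one random cut, and they compete for at most one edge. The electrical current determines the bid distribution on each edge, and the utilities are $(a-bR)^+$ and $(b-a/R)^+$. Theorem 1 gives necessary and sufficient conditions for equilibrium, under any tie breaking rule, for every *ideal* family of desired bundles. It excludes one degenerate case, in which an agent who gets zero by these formulas is satisfied by a single item. In the AND-OR game this is the Walrasian range $v\le 1/2$, and we treat it separately.

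We then drop idealness and assume equal values. The marginals and utilities are still unique (Theorem 2). This applies, for example, to the chopstick auction. On the other hand, the existence of equilibria with bids on a single path and a single cut, in all expansions of a family, characterizes idealness (Theorem 3). Uniqueness for non-ideal families with unequal values remains open. Finally, we compute the revenue and the social welfare of the equilibria of Theorem 1.

**Related Work:** The closest work is [9]. An equilibrium of the AND-OR game with $m$ items appears in [8], along with an $\Omega(\sqrt{m/\log m})$ bound on its price of stability. Our marginals have the same functional form as theirs. Our uniqueness proof is different, and contains a new proof of the characterization in [9]. It measures an item by the best utility available in a separate auction for that item, a quantity used by Christodoulou et al. [2] to bound the price of anarchy.

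Szentes and Rosenthal [15] constructed a symmetric equilibrium of the chopstick auction, where each of two agents wants two of three items. Ewerhart [6] found another one. Szentes [14] transforms equilibria of one auction format into equilibria of another by relabeling bids. Our proof of Theorem 2 combines such a relabeling with the usual exchange argument for zero-sum games. Deviations sampled from equilibrium bid distributions were also used by Feldman et al. [7].

Paths and cuts have been studied in contests, where losers pay as well. Kovenock and Roberson [10] study a model of network defense in which the attacker, in every equilibrium, attacks one random minimal cut. Kovenock et al. [11] analyze a $2\times2$ game of Hex with Tullock contests. A two-player all-pay contest of this kind is strategically equivalent to a zero-sum game. That reduction does not apply to first price auctions, where a player's payment depends on the opponent's bids.

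The combinatorial tools are classical. The width-length inequality is due to Duffin [4] for networks and to Lehman [12] for ideal clutters. Claim 1 below is the known duality for resistance; see Lovász [13] and Albin et al. [1].

## 2 The PATH-CUT Game: Model and preliminaries

Let $M$ be a finite set of items. Let $\mathcal P$ be a *clutter*, that is, a nonempty family of nonempty subsets of $M$, none containing another. We call its members *paths*. A *cut* is a minimal set that meets every path. The paths are, in turn, the minimal sets that meet every cut [5].

The PATH player *succeeds* if his bundle contains a path, and then has value $a>0$. The CUT player succeeds if her bundle contains a cut, and then has value $b>0$. A player who does not succeed has value $0$. In every partition of $M$ exactly one player succeeds. The players are risk neutral, have quasi-linear utilities, and know both valuations.

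Each player submits a vector in $[0,\infty)^M$. Every item goes to a highest bidder on it, who pays that bid. Ties, including ties at $0$, are resolved by an arbitrary measurable rule, which may be randomized and may depend on all the bids.

A pair of mixed strategies is a pair of independent random vectors, $X$ for PATH and $Y$ for CUT. We use the following notation.

- $F_e$ and $G_e$ are the CDFs of $X_e$ and $Y_e$, and $F_e(z-)$ is a left limit.
- $S=\{e:X_e>0\}$ and $T=\{e:Y_e>0\}$.
- $p_e$ and $q_e$ are the expected payments of PATH and CUT for item $e$.

In equilibrium the expected utilities $u_{path},u_{cut}$ are nonnegative, so all payments and bids have finite means. Since exactly one player succeeds,
$$b\,u_{path}+a\,u_{cut}=ab-\sum_e(bp_e+aq_e).\tag{1}$$

We identify sets with their indicator vectors and write $z(A)=\sum_{e\in A}z_e$. For $z\ge0$ let $L(z)=\min_P z(P)$, over paths, and $W(z)=\min_C z(C)$, over cuts. By Lehman's theorem [12] (see also [3]), the following are equivalent:

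- Every $z\ge0$ with $L(z)\ge1$ dominates a convex combination of cuts.
- Every $z\ge0$ with $W(z)\ge1$ dominates a convex combination of paths.
- The *width-length inequality* $L(\ell)W(w)\le\ell\cdot w$ holds for all $\ell,w\ge0$.

When they hold, $\mathcal P$ is called *ideal*. Examples are the $s$–$t$ paths of a directed or undirected graph, with edges or internal vertices as items, and the spanning arborescences with a given root [3].

Let $\eta$ be the point of least Euclidean norm in the convex hull of the paths, and let $R=\eta\cdot\eta$. Equivalently, $\eta$ is the only point of this hull that satisfies
$$\eta(P)\ge\eta\cdot\eta\quad\text{for every path }P.\tag{2}$$
For an undirected graph with unit resistors, Thomson's principle says that $\eta_e$ is the magnitude of the unit $s$–$t$ current on edge $e$, and that $R$ is the effective resistance. Define
$$\lambda=\min(b,\,a/R),\qquad h=\lambda\eta .$$

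**Claim 1.** *If $\mathcal P$ is ideal, then $\eta/R$ is the point of least norm in the convex hull of the cuts. Hence exchanging the roles of the players replaces $(\eta,R,\lambda)$ by $(\eta/R,1/R,\lambda R)$ and leaves $h$ unchanged.*

*Proof.* Every cut $C$ meets every path, so $\eta(C)\ge1$. By (2) and idealness, $\eta/R\ge\zeta$ for some convex combination $\zeta$ of cuts. Then $1=\eta\cdot\eta/R\ge\eta\cdot\zeta\ge1$. So $\zeta_e=\eta_e/R$ wherever $\eta_e>0$, and elsewhere both are zero. Every cut has $\zeta(C)\ge1/R=\zeta\cdot\zeta$, which is criterion (2) for the cuts. ∎

We call the game *degenerate* if some single item is a cut and $a\ge bR$, or if some single item is a path and $a\le bR$. Otherwise it is *regular*. The AND-OR game has $\eta=(1,1)$, $R=2$, $a=1$ and $b=v$, so it is regular exactly when $v>1/2$.

**Claim 2.** *If $\mathcal P$ is ideal and the game is regular, then $h_e<\min(a,b)$ for all $e$.*

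*Proof.* We have $h_e\le b$, with equality only if $a\ge bR$ and $\eta_e=1$. Write $\eta/R$ as a convex combination of cuts with positive weights. Each of these cuts lies in the support of $\eta$. Each also has $\eta(C)=1$, since $\eta(C)\ge1$ and the average is $1$. If $\eta_e=1$, one of them contains $e$, and so equals $\{e\}$. Thus $h_e=b$ implies degeneracy. The argument for $a$ is symmetric. ∎

Next we describe a pair of strategies $(X^*,Y^*)$ for a regular game with an ideal family.

- With probability $\lambda/b$, PATH draws a random path that contains each item $e$ with probability $\eta_e$. On each of its items he bids according to the CDF $\frac{(b-h_e)z}{h_e(b-z)}$, $0\le z\le h_e$.
- With probability $\lambda R/a$, CUT draws a random cut that contains each item $e$ with probability $\eta_e/R$. On each of its items she bids according to the CDF $\frac{(a-h_e)z}{h_e(a-z)}$, $0\le z\le h_e$.

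All other bids are $0$. The bids within the chosen set may be correlated in any way.

## 3 Characterization of the mixed Nash equilibria

Our main result says that every equilibrium has the marginals of $(X^*,Y^*)$ and the same kind of support, and that these two properties suffice.

**Theorem 1.** *Let $\mathcal P$ be ideal and let the game be regular. Under any tie breaking rule, $(X,Y)$ is an equilibrium if and only if both of the following hold.*

1. *For every item $e$ and all $0\le z\le h_e$,*
$$F_e(z)=\frac{b-h_e}{b-z},\qquad G_e(z)=\frac{a-h_e}{a-z}.\tag{3}$$
2. *The set $S$ is a path with probability $\lambda/b$ and is otherwise empty. The set $T$ is a cut with probability $\lambda R/a$ and is otherwise empty.*

*In particular, $(X^*,Y^*)$ is an equilibrium. In every equilibrium*
$$u_{path}=(a-bR)^+,\qquad u_{cut}=(b-a/R)^+,$$
*and almost surely $|S\cap T|=1$ whenever both sets are nonempty.*

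The proof proceeds as follows. In Section 3.1 we give each item a length and a width, and show that the weighted payments for the item are at least their product. Section 3.2 finds the cases of equality. In Section 3.3 the width-length inequality forces equality on all items at once. Section 3.4 identifies the highest bids, Section 3.5 identifies the supports, and Section 3.6 proves sufficiency.

By Claim 1 the theorem is symmetric in the players, so **throughout this section we assume $b\le a$.**

### 3.1 Payments Are at Least Length times Width

**Definition 1.** The *length* and the *width* of item $e$ are
$$\ell_e=a-\sup_{z\ge0}(a-z)G_e(z)\in[0,a],\qquad w_e=b-\sup_{z\ge0}(b-z)F_e(z)\in[0,b].$$
The item is *standard with top $k$* if $0\le k<b$ and (3) holds on $[0,k]$ with $k$ in place of $h_e$. In that case $\ell_e=w_e=k$.

In this subsection and the next, the strategies need not be in equilibrium. We fix an item, omit its index, and write $U=a-\ell$ and $V=b-w$ for the two suprema.

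**Lemma 1.** *We have $bp+aq\ge\ell w$, with equality if the item is standard.*

*Proof.* Let $f=(bF-V)^+$ and $g=(aG-U)^+$. The definitions of $U$ and $V$ give $f(z)\le zF(z)$ and $g(z)\le zG(z)$. In particular $f(0)=g(0)=0$. The measures $df$ and $dg$ have total masses $w$ and $\ell$, and they satisfy $df\le b\,dF$ and $dg\le a\,dG$.

Since $b\le a$, awarding all ties to PATH cannot increase $bp+aq$. Therefore
$$
\begin{aligned}
bp+aq&\ge b\int zG(z)\,dF(z)+a\int zF(z-)\,dG(z)\\
&\ge\int g(z)\,df(z)+\int f(z-)\,dg(z)=\ell w .
\end{aligned}\tag{4}
$$
The last two integrals are the masses of $\{x\ge y\}$ and $\{x<y\}$ under $df(x)\,dg(y)$, which explains the final equality.

A standard item has no ties at positive bids. It has $f=zF$ and $g=zG$ on $[0,k]$, and $df=b\,dF$ and $dg=a\,dG$ on $(0,\infty)$. So both inequalities are tight. ∎

### 3.2 The Exact Forms

**Lemma 2.** *Suppose that $U,V>0$ and*
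$$
\begin{aligned}
(a-z)G(z)&=U\quad\text{for $dF$-almost every }z>0,\\
(b-z)F(z-)&=V\quad\text{for $dG$-almost every }z>0.
\end{aligned}\tag{5}
$$
*Then the item is standard.*

*Proof.* Let $z>0$ be in the support of $dF$. It is a limit of points that satisfy the first equation of (5), and all of these are at most $a-U$. Since $G$ is upper semicontinuous and $U$ is the supremum, $(a-z)G(z)=U$. For $0\le z'<z$ we get
$$G(z')\le \frac{U}{a-z'}<G(z),\tag{6}$$
so $z$ is in the support of $dG$. In the same way, every $z>0$ in the support of $dG$ satisfies $(b-z)F(z)=V$ and is in the support of $dF$. Thus the two supports have the same positive part $K$, which is bounded. If $K$ is empty, the item is standard with top $0$.

Otherwise let $k=\max K<b$. Suppose that $z\in K$ and that an interval $(z',z)$ with $0\le z'<z$ misses $K$. By (6), $dG$ has an atom at $z$. Then (5) gives
$$V=(b-z)F(z-)=(b-z)F(z')<(b-z')F(z')\le V,$$
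a contradiction. Hence $K=(0,k]$. On this interval $F=V/(b-z)$ and $G=U/(a-z)$, and right continuity extends this to $0$. Finally, $F(k)=G(k)=1$ gives $V=b-k$ and $U=a-k$. ∎

**Lemma 3.** *If $bp+aq=\ell w$, then either the item is standard or $w=b\le\ell$. In both cases $w=\min(\ell,b)$.*

*Proof.* If $U=0$, then CUT always bids at least $a$. So $aw=\ell w\ge b(p+q)\ge ab$, and $w=b\le a=\ell$. If $V=0$, then PATH always bids at least $b$. So $\ell b=\ell w\ge b^2$, and again $w=b\le\ell$.

Now let $U,V>0$. Consider the nonnegative measures $\mu=b\,dF-df$ and $\nu=a\,dG-dg$, whose masses are $V$ and $U$. Equality in (4) implies:

- $\mu$ is concentrated on $\{z:zG(z)=0\}$, and $g(z)=zG(z)$ for $df$-almost every $z$;
- $\nu$ is concentrated on $\{z:zF(z-)=0\}$, and $f(z-)=zF(z-)$ for $dg$-almost every $z$.

Suppose that $G(0)=0$. Then $\mu$ is concentrated on $\{G=0\}$, so some $z_0$ has $G(z_0)=0<F(z_0)$. The measure $dG$ is then concentrated on $(z_0,\infty)$, where $zF(z-)>0$. This forces $\nu=0$, a contradiction.

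So $G(0)>0$, and $\mu$ is an atom at $0$. Hence $bF(0)=V>0$. It follows that $\nu$ is also an atom at $0$, and $aG(0)=U$. Thus $f=bF-V$ and $g=aG-U$ on $[0,\infty)$. The two almost-everywhere identities now become (5), and Lemma 2 applies. ∎

### 3.3 One Player Gets Zero Utility

In Sections 3.3–3.5, $\mathcal P$ is ideal and $(X,Y)$ is an equilibrium. From now on $\ell$ and $w$ are the vectors of lengths and widths.

**Lemma 4.** *We have $u_{path}\,u_{cut}=0$, and*
$$L(\ell)=a-u_{path}>0,\qquad W(w)=b-u_{cut}>0,\qquad \ell\cdot w=L(\ell)W(w).$$
*Moreover, $bp_e+aq_e=\ell_ew_e$ for every item.*

*Proof.* Fix a path $P$ and numbers $x_e\ge0$. Let PATH bid $x_e+\epsilon$ on each $e\in P$ and $0$ elsewhere. As $\epsilon\downarrow0$, his probability of winning $e$ tends to $G_e(x_e)$. By the union bound,
$$u_{path}\ge a-\sum_{e\in P}\big(a(1-G_e(x_e))+x_eG_e(x_e)\big).$$
Optimizing each $x_e$, and then $P$, gives $a-u_{path}\le L(\ell)$. Similarly $b-u_{cut}\le W(w)$. Both left sides are nonnegative. The width-length inequality, Lemma 1 and (1) now give
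$$
\begin{aligned}
(a-u_{path})(b-u_{cut})&\le L(\ell)W(w)\le\ell\cdot w\le\sum_e(bp_e+aq_e)\\
&=(a-u_{path})(b-u_{cut})-u_{path}\,u_{cut}.
\end{aligned}
$$
The utilities are nonnegative, so their product is zero and every inequality in the chain is tight.

If the common value were zero, all bids would be zero almost surely. Then $\ell=w=0$, so $u_{path}\ge a$ and $u_{cut}\ge b$, a contradiction. The common value is therefore positive, and equality in the first step gives equality in each factor. ∎

### 3.4 The Highest Bids Form a Current

**Lemma 5.** *We have $w=h$, $u_{cut}=b-\lambda$ and $u_{path}=a-\lambda R-\Delta$, where $\Delta=\sum_e(\ell_e-b)^+$. If an item $e$ is not standard, then $\{e\}$ is a cut and $a\ge bR$.*

*Proof.* Write $L=L(\ell)$ and $W=W(w)$. By Lemmas 3 and 4, $w_e=\min(\ell_e,b)$ for all $e$, so $\ell$ and $w$ have the same support.

By idealness, $w/W\ge\pi$ for a convex combination $\pi$ of paths. Then
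$$LW=\ell\cdot w\ge W\,\ell\cdot\pi\ge WL .$$
Hence $\ell\cdot\pi=L$, and $w=W\pi$ on the common support. Off the support both $w$ and $\pi$ vanish, so $w=W\pi$ everywhere. Symmetrically, $\ell/L$ is a convex combination, with positive weights, of cuts $C$ that have $w(C)=W$. These cuts lie in the common support.

Suppose that $e$ is not standard. Then $b=w_e=W\pi_e\le W\le b$, so $W=b$. One of the cuts just described contains $e$. Its items have positive widths that sum to $b=w_e$, so it is $\{e\}$. In particular, $e$ lies on every path.

It follows that $\ell-w$ is supported on items that lie on every path, and so $w(P)=\ell(P)-\Delta$ for every path $P$. Therefore
$$w(P)\ge L-\Delta=\ell\cdot\pi-\Delta=w\cdot\pi .$$
Dividing by $W$ shows that $\pi$ satisfies (2). So $\pi=\eta$ and $L=WR+\Delta$. By Lemma 4,
$$u_{cut}=b-W,\qquad u_{path}=a-WR-\Delta .$$

If all items are standard, then $\Delta=0$. Both utilities are nonnegative and one is zero, so $W=\min(b,a/R)=\lambda$. If some item is not standard, then $W=b$, and $u_{path}\ge0$ gives $a\ge bR$. So again $W=\lambda$. ∎

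**Corollary 1.** *In a regular game, (3) holds for every item, $u_{path}=a-\lambda R$, and $u_{cut}=b-\lambda$.*

### 3.5 PATH Bids on a Path and CUT Bids on a Cut

**Lemma 6.** *In a regular game, condition 2 of Theorem 1 holds.*

*Proof.* Let $\mathcal E$ be the event that $S$ contains a path. If CUT bids $\epsilon$ on every item, she succeeds whenever $\mathcal E$ fails. Hence $b-\lambda\ge b(1-\Pr[\mathcal E])$, that is, $\Pr[\mathcal E]\ge\lambda/b$.

By (3), $\Pr[e\in S]=h_e/b$. So $S$ is almost surely contained in the support of $\eta$, and $\mathbb E[\eta(S)]=\lambda R/b$. By (2), $\eta(S)\ge R$ on $\mathcal E$. It follows that $\Pr[\mathcal E]=\lambda/b$, and that almost surely $\eta(S)=R$ on $\mathcal E$ and $\eta(S)=0$ off $\mathcal E$. In the first case $S$ equals the path it contains, again by (2). In the second case $S$ is empty. The proof for $T$ is the same, using Claim 1. ∎

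### 3.6 Completing the Proof

*Proof of Theorem 1.* Corollary 1 and Lemma 6 give necessity and the utilities.

For sufficiency, assume conditions 1 and 2, and let PATH bid any vector $x$. When $T$ is a cut, he can succeed only by winning one of its items. So his utility is at most
$$a\Pr[T=\emptyset]+\sum_e\Big(a\Pr[\text{he wins }e,\ Y_e>0]-x_e\Pr[\text{he wins }e]\Big).\tag{7}$$
Since $G_e$ has no positive atoms, the term of item $e$ equals $(a-x_e)G_e(x_e)-aG_e(0)$. By (3) this is at most $0$. So no bid gives PATH more than $a-\lambda R$. Similarly, no bid gives CUT more than $b-\lambda$.

By Lemma 1, $\sum_e(bp_e+aq_e)=h\cdot h=\lambda^2R$. Since $(a-\lambda R)(b-\lambda)=0$, equation (1) gives
$$b\,u_{path}+a\,u_{cut}=ab-\lambda^2R=b(a-\lambda R)+a(b-\lambda).$$
Thus both players attain their upper bounds, and $(X,Y)$ is an equilibrium. The pair $(X^*,Y^*)$ satisfies both conditions by construction.

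Finally,
$$\mathbb E|S\cap T|=\sum_e\frac{h_e^2}{ab}=\frac{\lambda}{b}\cdot\frac{\lambda R}{a}=\Pr[S\ne\emptyset,\ T\ne\emptyset].$$
A path and a cut always meet, so $|S\cap T|=1$ almost surely on this event. ∎

In a degenerate game the utilities need not be unique, as the Walrasian equilibria of the AND-OR game show. The next proposition, proved in the Appendix, attributes this to overbidding. The other degenerate case is symmetric.

**Proposition 1.** *Let $\mathcal P$ be ideal, let some single item be a cut, and let $a\ge bR$. An equilibrium exists under every tie breaking rule. In every equilibrium, (3) holds for each item that is not itself a cut, $u_{cut}=0$, and $u_{path}\le a-bR$. The last inequality is an equality if CUT never bids more than $b$ on an item.*

## 4 Families that are not ideal

Without idealness we have no formula for the equilibrium. With equal values, however, uniqueness follows from the fact that exactly one player succeeds. We prove it for all valuations with a constant sum. An equilibrium always exists under some tie breaking rule [8].

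**Theorem 2.** *Let the two players have monotone valuations, zero on the empty set, such that $v_{path}(A)+v_{cut}(M\setminus A)$ is the same number $v$ for all $A\subseteq M$. (This holds for every clutter when $a=b$.) Then in every equilibrium $F_e=G_e$ for all $e$. Any two equilibria, even under different tie breaking rules, have the same marginals, the same revenue, and the same utility for each player.*

In the chopstick auction there are three items, every pair is both a path and a cut, and $a=b=2$. Szentes and Rosenthal [15] showed that it is an equilibrium for both players to bid uniformly on the surface of the tetrahedron with vertices $(0,0,0),(1,1,0),(1,0,1),(0,1,1)$. The marginals of this distribution are uniform on $[0,1]$, so the revenue is $3\cdot\frac23=2$.

**Corollary 2.** *In every equilibrium of this chopstick auction, symmetric or not, each bid is uniform on $[0,1]$ and both utilities are zero.*

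Our second result shows that the supports in Theorem 1 are special to ideal families. Call an equilibrium *focused* if almost surely $S$ is a path or empty, and $T$ is a cut or empty.

An *expansion* of $\mathcal P$ replaces each item $e$ by $k_e\ge2$ disjoint rows of $n_e\ge2$ new items each. A new path consists of one row of each item of an old path. Consequently, a new cut consists of one item from every row of each item of an old cut. In a graph, this replaces each edge by parallel paths of equal length.

**Theorem 3.** *A clutter is ideal if and only if, for each of its expansions, the game with $a=b=1$ has a focused equilibrium under some tie breaking rule.*

### 4.1 Equal Values Give Unique Marginals

We let a player copy the ranks of the bids in another equilibrium. For a CDF $G$ and $0<t<1$, define
$$G^{-1}(t)=\min\{z:G(z)\ge t\},\qquad c_G(t)=t\,G^{-1}(t).$$
Computing the expected maximum of two independent samples from $G$ in two ways gives
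$$2\int_0^1c_G(t)\,dt=\int_0^\infty(1-G(z)^2)\,dz.\tag{8}$$
The *rank* of $Y_e$ is $\hat Y_e=G_e(Y_e-)+\xi_e\big(G_e(Y_e)-G_e(Y_e-)\big)$, where the $\xi_e$ are fresh independent uniform variables on $[0,1]$. Each rank is uniform on $[0,1]$. We define $\hat X_e$ in the same way.

**Lemma 7.** *In an equilibrium with monotone valuations, every $t\in(0,1)^M$ satisfies*
$$u_{path}\ge\mathbb E\,v_{path}(\{e:\hat Y_e<t_e\})-\sum_ec_{G_e}(t_e).$$
*The symmetric statement holds for CUT.*

*Proof.* Let $x_e=G_e^{-1}(t_e)$. If $Y_e<x_e$ then $\hat Y_e<t_e$, and if $Y_e>x_e$ then $\hat Y_e\ge t_e$. For each item, PATH tosses an independent coin with heads probability $\Pr[\hat Y_e<t_e\mid Y_e=x_e]$, taken to be $0$ if $x_e$ is not an atom. He bids $x_e+\epsilon$ on heads and $(x_e-\epsilon)^+$ on tails.

Let $Z$ consist of the items with $Y_e<x_e$ and the items with $Y_e=x_e$ and heads. Then $Z$ has the same distribution as $\{e:\hat Y_e<t_e\}$. For fixed $Y$ and coins, and small enough $\epsilon$, he wins all of $Z$, and any other item he wins is won with bid $0$. Since $\Pr[e\in Z]=t_e$, his expected payment tends to $\sum_e x_et_e$. Monotonicity and Fatou's lemma give the bound. ∎

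*Proof of Theorem 2.* Let $(X,Y)$ and $(X^\circ,Y^\circ)$ be equilibria, sampled independently. We mark all quantities of the second one by $\circ$. Let $\phi_e$ be increasing diffeomorphisms of $[0,1]$.

Apply Lemma 7 to PATH in the first equilibrium, and average over $t_e=\phi_e(\hat X^\circ_e)$. Apply it to CUT in the second equilibrium, and average over $t_e=\phi_e^{-1}(\hat Y_e)$. The two bundles are
$$\{e:\hat Y_e<\phi_e(\hat X_e^\circ)\}\qquad\text{and}\qquad\{e:\hat X^\circ_e<\phi_e^{-1}(\hat Y_e)\}.$$
They are almost surely complementary, so their values sum to $v$. Hence
$$u_{path}+u^\circ_{cut}\ge v-\sum_e\int_0^1\Big(c_{G_e}(\phi_e(t))+c_{F^\circ_e}(\phi_e^{-1}(t))\Big)dt.\tag{9}$$

First let the two equilibria be the same, and let each $\phi_e$ be the identity. The left side of (9) is $v$ minus the revenue, and the revenue is $\sum_e\int_0^\infty(1-F_eG_e)\,dz$. By (8), the inequality becomes
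$$\sum_e\int_0^\infty(F_e-G_e)^2\,dz\le0 .$$
So $F_e=G_e$ in every equilibrium. Writing $c_e=c_{F_e}$, the revenue is $2\sum_e\int c_e$.

Now take any two equilibria, again with the identity maps. Inequality (9), and its version with the equilibria exchanged, show that both $u_{path}+u^\circ_{cut}$ and $u^\circ_{path}+u_{cut}$ are at least $v-\sum_e\int(c_e+c_e^\circ)$. The four utilities sum to exactly twice this number. Thus
$$u_{path}+u^\circ_{cut}=v-\sum_e\int_0^1(c_e+c^\circ_e)\,dt.\tag{10}$$
Comparing (10) with (9), we see that for each $e$ the identity map minimizes
$$\int_0^1\big(c_e(\phi(t))+c_e^\circ(\phi^{-1}(t))\big)dt=\int_0^1\big(c_e(t)\,(\phi^{-1})'(t)+c_e^\circ(t)\,\phi'(t)\big)dt .$$

Take $\phi(t)=t+\epsilon\chi(t)$, where $\chi$ is smooth with compact support in $(0,1)$, and $\epsilon$ is small and of either sign. Then $(\phi^{-1})'=1-\epsilon\chi'+O(\epsilon^2)$ uniformly. Since $c_e$ and $c_e^\circ$ are integrable, minimality gives $\int(c_e^\circ-c_e)\chi'=0$. This holds for all such $\chi$, so $c^\circ_e-c_e$ is almost everywhere constant. Both functions tend to $0$ as $t\downarrow0$, so the constant is $0$.

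Hence the marginals agree, and so do the revenues. Equation (10) now reads $u_{path}+u_{cut}^\circ=u_{path}+u_{cut}$. So the utilities of CUT agree, and then so do those of PATH. ∎

### 4.2 Focused Equilibria Require the Width-Length Inequality

**Lemma 8.** *Let $a=b=1$, and suppose that no single item is a path or a cut. If there is a focused equilibrium, then $\min_P|P|\cdot\min_C|C|\le|M|$.*

*Proof.* We first show that every item is standard. For bid vectors $x$ and $y$, define the events
$$\mathcal A(x)=\{T=\emptyset\text{ or }Y_e\le x_e\text{ for some }e\in T\},$$
$$\mathcal B(y)=\{S=\emptyset\text{ or }X_e<y_e\text{ for some }e\in S\}.$$
Paths and cuts are minimal. So a player whose bids are all positive succeeds if the opponent bids on nothing, or if the opponent loses one item with a positive bid.

Let PATH add $\epsilon$ to every coordinate of $x$. Let CUT multiply the positive coordinates of $y$ by $1-\epsilon$ and raise the others to $\epsilon$. As $\epsilon\downarrow0$, these two deviations give
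$$
\begin{aligned}
u_{path}&\ge\Pr[\mathcal A(x)]-\sum_ex_eG_e(x_e),\\
u_{cut}&\ge\Pr[\mathcal B(y)]-\sum_ey_eF_e(y_e-).
\end{aligned}\tag{11}
$$
Average over $x=X$ and $y=Y$, and add. The subtracted terms sum to the revenue, which is $1-u_{path}-u_{cut}$. So $\Pr[\mathcal A(X)]+\Pr[\mathcal B(Y)]\le1$. Since paths meet cuts, at least one of these two events occurs. Therefore almost surely exactly one occurs, and both averaged inequalities are tight.

Fix an item $e$, a number $z\ge0$ and a Borel set $D\subseteq(0,\infty)$. Obtain $X'$ from $X$ by changing $X_e$ to $z$ whenever $X_e\in D$. On the event $X_e\in D$, almost surely
$$\mathbf 1_{\mathcal A(X')}-\mathbf 1_{\mathcal A(X)}\ge\mathbf 1[Y_e\le z]-\mathbf 1[Y_e\le X_e].$$
This is clear when the right side is $-1$ or $0$. When it is $1$, we have $0<X_e<Y_e\le z$. Then $\mathcal A(X')$ and $\mathcal B(Y)$ occur, and so $\mathcal A(X)$ does not. Averaging (11) over $X'$, and using tightness for $X$, we get
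$$\int_D\big((1-z)G_e(z)-(1-x)G_e(x)\big)\,dF_e(x)\le0 .$$
Since $D$ and $z$ are arbitrary, the first line of (5) follows.

Similarly, change $Y_e$ to $z>0$ whenever $Y_e\in D$. If $Y_e\le X_e<z$, then $\mathcal A(X)$ occurs, so $\mathcal B$ fails before the change and occurs after it. This yields
$$\int_D\big((1-z)F_e(z-)-(1-y)F_e(y-)\big)\,dG_e(y)\le0 .$$
Right continuity gives $\sup_{z>0}(1-z)F_e(z-)=1-w_e$, so the second line of (5) follows.

If $w_e=1$, then $X_e\ge1$ almost surely. The total revenue is at most $1$, so no other item gets a positive bid. Then $S=\{e\}$ is a path, contrary to our assumption. Thus $w_e<1$, and likewise $\ell_e<1$. By Lemma 2 every item is standard.

It follows that $\Pr[e\in S]=\Pr[e\in T]=w_e$, and by Lemma 1 the revenue is $w\cdot w$. Let $\sigma=\Pr[S\neq\emptyset]$ and $\tau=\Pr[T\ne\emptyset]$. Taking $x=y=0$ in (11) gives
$$w\cdot w=1-u_{path}-u_{cut}\le\sigma+\tau-1\le\sigma\tau .$$
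If $\sigma\tau=0$, then $w=0$ and hence $\sigma=\tau=0$, which violates the first inequality. So $\sigma\tau>0$, and the lemma follows from
$$\sigma\tau\min_P|P|\min_C|C|\le\mathbb E|S|\;\mathbb E|T|=\Big(\sum_ew_e\Big)^2\le|M|\,w\cdot w\le|M|\,\sigma\tau.\qquad∎$$

*Proof of Theorem 3.* In an expansion, no single item is a path or a cut.

Let $\mathcal P$ be ideal, and let $\ell',w'\ge0$ be vectors on the items of an expansion. Let $\ell_e$ be the least $\ell'$-sum of a row of $e$. Let $w_e$ be the sum, over the rows of $e$, of the least entry of $w'$ in the row. Then $L(\ell')=L(\ell)$, $W(w')=W(w)$ and $\ell\cdot w\le\ell'\cdot w'$. So the expansion is ideal, and Theorem 1 provides a focused equilibrium.

If $\mathcal P$ is not ideal, then $L(n)W(k)>n\cdot k$ for some vectors $n,k\ge0$. By continuity and scaling, we may take all their entries to be integers that are at least $2$. The corresponding expansion has $n\cdot k$ items. Its smallest path has $L(n)$ items and its smallest cut has $W(k)$ items. By Lemma 8 it has no focused equilibrium. ∎

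## 5 Properties of the equilibrium

We return to regular games with an ideal family and arbitrary values. The quantities below are the same in all equilibria. The proofs are in the Appendix. Let
$$\psi(\kappa)=\int_0^1\frac{\kappa t\,dt}{1+(\kappa-1)t}=\frac{\kappa(\kappa-1-\ln\kappa)}{(\kappa-1)^2},\qquad\psi(1)=\tfrac12 .$$

**Lemma 9.** *PATH succeeds with probability*
$$\omega=1-\frac{\lambda R}{a}+\sum_e\frac{h_e^2}{ab}\,\psi(\kappa_e),\qquad\text{where }\kappa_e=\frac{1-h_e/a}{1-h_e/b}.$$

The expected social welfare is therefore $a\omega+b(1-\omega)$. The expected payments of the players are $a\omega-(a-bR)^+$ and $b(1-\omega)-(b-a/R)^+$. When $a=b=1$ the revenue is simply $\min(R,1/R)$. For two edges in series, Lemma 9 reduces to the winning probability computed in [9].

The loss of welfare is also governed by the resistance. Let $r=\max(R,1/R)$ and
$$\gamma(r)=\begin{cases}1-r/8,&1\le r\le2,\\[2pt] \sqrt{2/r}-1/(2r),&r\ge2.\end{cases}$$

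**Theorem 4.** *In a regular game with an ideal family, every equilibrium has welfare at least $\gamma(r)\max(a,b)$. For rational $r$ this constant is the best possible, even for graphs. Conversely, for every ideal family with $r>2$, there are values for which the game is regular and every equilibrium has welfare at most*
$$\frac1{\sqrt{2r}}\left(1+\frac1{1-\sqrt{2/r}}\right)\max(a,b).$$

So for an ideal family, the worst price of anarchy over regular values equals the worst price of stability, and both are $(1+o(1))\sqrt{r/2}$ as $r\to\infty$. A regular game on a network of resistance $1$ attains at least $7/8$ of the optimal welfare, however large the network is.

## Appendix: Missing Proofs

*Proof of Proposition 1.* An item that is a cut has $\eta_e=1$. So $R\ge1$, $b\le a$ and $\lambda=b$. Lemma 5 does not assume regularity. It gives (3) for the items that are not cuts, as well as $u_{cut}=0$ and $u_{path}=a-bR-\Delta$. If CUT never bids above $b$, then $\ell_e\le a-(a-b)G_e(b)=b$ for all $e$, so $\Delta=0$.

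For existence, use $(X^*,Y^*)$ with two conventions. On an item with $h_e=b$, which PATH always chooses, he bids exactly $b$. On an item with $h_e=a$, which CUT always chooses, she bids exactly $a$. The second case requires $a=b$.

If $h_e=b$, the term of item $e$ in CUT's version of (7) is $(b-y_e)\Pr[\text{she wins }e]\le0$. If $h_e=a$, the same reasoning applies to PATH. Also, $bp_e+aq_e=h_e^2$ still holds when $h_e=b$: the price is always $b$, and if $a>b$ then PATH wins the item almost surely. The rest of the sufficiency proof in Section 3.6 is unchanged. ∎

*Proof of Lemma 9.* One of $\lambda/b$ and $\lambda R/a$ equals $1$, so almost surely $S$ and $T$ are not both empty. PATH succeeds if $T=\emptyset$, which has probability $1-\lambda R/a$. He fails if $S=\emptyset$. Otherwise, the winner of the unique item of $S\cap T$ succeeds.

This item is $e$ with probability $h_e^2/(ab)$. Given $e\in S\cap T$, the bids $X_e$ and $Y_e$ are independent, with CDFs
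$$\bar F(z)=\frac{(b-h_e)z}{h_e(b-z)},\qquad\bar G(z)=\frac{(a-h_e)z}{h_e(a-z)}.$$
Their odds are
$$\frac{\bar F}{1-\bar F}=\Big(1-\frac{h_e}b\Big)\frac z{h_e-z},\qquad\frac{\bar G}{1-\bar G}=\Big(1-\frac{h_e}a\Big)\frac z{h_e-z}.$$
Hence $\bar G=\kappa_e\bar F/(1+(\kappa_e-1)\bar F)$, and PATH wins $e$ with conditional probability $\int\bar G\,d\bar F=\psi(\kappa_e)$. ∎

*Proof of Theorem 4.* For $\kappa\ge1$ the integrand in the definition of $\psi$ lies between $t$ and $\kappa t$. So $1/2\le\psi(\kappa)\le\kappa/2$.

For the lower bound, by symmetry and scaling we may take $a=1\ge b$. Then every $\kappa_e\ge1$, and Lemma 9 gives
$$\omega\ge 1-\frac{bR}2\quad\text{if }bR\le1,\qquad\omega\ge\frac1{2bR}\quad\text{if }bR\ge1.\tag{12}$$
This bound decreases with $R$, so it remains valid with $r$ in place of $R$. The welfare $b+(1-b)\omega$ is therefore at least
$$1-\frac{rb(1-b)}2\quad\text{for }b\le\frac1r,\qquad b+\frac1{2br}-\frac1{2r}\quad\text{for }b\ge\frac1r .$$
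The two expressions agree at $b=1/r$. If $r\le2$, the second increases on its range, and the minimum is $1-r/8$, at $b=1/2$. If $r\ge2$, the first decreases on its range, and the minimum is $\sqrt{2/r}-1/(2r)$, at $b=1/\sqrt{2r}$.

For tightness, join the terminals by $k\ge2$ disjoint paths of $rk$ edges each, where $rk$ is an integer. Use $a=1$ and the minimizing value of $b$. The game is regular, $R=r$, and $\eta_e=1/k$. As $k\to\infty$, the common value of $\kappa_e$ tends to $1$, so (12) becomes tight.

For the upper bound, by symmetry we may take $R=r>2$. Set $a=1$ and $b=1/\sqrt{2r}$. Then $a<bR$. No single item is a path, since that would give $R\le1$. So the game is regular, with $\lambda=1/r$. We have $h_e/b\le\sqrt{2/r}$, and hence $1\le\kappa_e\le1/(1-\sqrt{2/r})$. By Lemma 9,
$$\omega\le\frac1{2br}\cdot\frac1{1-\sqrt{2/r}}=\frac1{\sqrt{2r}}\cdot\frac1{1-\sqrt{2/r}} .$$
The welfare is at most $b+\omega$, which gives the stated bound. ∎
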